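# The Cost of Explaining Decisions by a Small Committee

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $r$ members, where $r\ge3$ is odd, decides between pairs of $N$ alternatives by a majority vote of linear orderings. Salant bounded the number of examples needed to learn its decisions. We determine how far these bounds can be improved when the learner's hypothesis must itself be an $r$-member committee. In the distribution-free PAC model, with error $\epsilon\le1/8$ and confidence $0.99$, the number of examples needed is
$$\Theta\Big(\frac N\epsilon\min\{N,\ r\log N,\ r\log(r/\epsilon)\}\Big),$$
against $\Theta(\frac N\epsilon\min\{N,r\log r\})$ for unrestricted hypotheses. For fixed $r$, a deterministic learner who proposes committees and receives counterexamples needs $(1-o(1))\binom N2$ proposals in the worst case. Both results rest on an identification theorem: any $r$ orderings can be extended by polynomially many alternatives so that, among $r$-member committees, the majority decisions determine the original orderings up to renaming the members.

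## 1 Introduction

Suppose that an observer watches a committee choose between pairs of $N$ alternatives. He knows that it has an odd number $r\ge 3$ of members, that each has a linear ordering, and that the majority decides. He may wish only to *predict* the decisions. He may also wish to *explain* them, by naming $r$ orderings that would produce them. This paper determines how many more examples an explanation requires.

Salant [10] introduced the problem of learning such committees. He proved that exact learning takes $\binom N2$ questions in the worst case, and that approximate learning with fixed accuracy takes between $\Omega(rN)$ and $O(N\min\{r^2\log r,\ r\log N\})$ random examples when $N$ is large. He also asked whether three-member committees can be recognized from their decisions on subsets of bounded size.

We begin with exact learning. A natural way around the $\binom N2$ bound is to let the learner propose a hypothesis and receive a counterexample. With arbitrary hypotheses, the halving algorithm needs only $O(rN\log N)$ proposals [2]. A single linear ordering can be learned with $\Theta(N\log N)$ proposals even if each must be a linear ordering, as Alon, Moran and Moran show [1]. Committees behave differently.

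**Theorem 1.** Fix an odd $r\ge3$. A deterministic learner who proposes $r$-member committees needs $\binom N2-O(N^{5/3})$ proposals in the worst case. If $r\ge11$, the same bound holds for the total number of proposals and questions.

The leading term is optimal, since always proposing a committee that fits the past answers takes at most $\binom N2+1$ proposals.

Brandt and Frank [5] recently proved that recognizing the relations of $r$-member committees is NP-complete. They deduced that bounded subsets do not characterize these relations unless P = NP. The next theorem needs no such assumption, and allows subsets that contain almost all the alternatives.

**Theorem 2.** There is an absolute constant $C$ such that for every odd $r\ge3$ and every $N\ge3r^C$, some tournament on $N$ alternatives is induced by no $r$-member committee, although all its restrictions to at most $N-2r^C$ alternatives are.

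Our main result concerns approximate learning in the PAC model, with error $\epsilon$, confidence $1-\delta$, and an unknown distribution. Salant's definition of this model requires the hypothesis to be a committee.

**Theorem 3.** Let $r\ge3$ be odd, $N\ge3$, $0<\epsilon\le1/8$ and $0<\delta\le1/100$. The number of examples needed by a learner who must output an $r$-member committee is
$$\Theta\left(\frac{N\min\{N,\ r\log N,\ r\log(r/\epsilon)\}+\log(1/\delta)}{\epsilon}\right).$$
For a learner who may output any tournament, the minimum is replaced by $\min\{N,r\log r\}$. All implied constants are absolute.

Thus Salant's factor $r^2\log r$ can be lowered to $r\log r$ at fixed accuracy, and no further when $N\ge r\log r$. His factor $r\log N$ cannot be lowered when $\epsilon\le1/N$ and $r\log N\le N$. Already for three members, explanation costs a factor of order $\log\min\{N,1/\epsilon\}$ more than prediction.

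The upper bounds and the statement about unrestricted hypotheses follow quickly from known tools. The substance of Theorem 3 is the lower bound for committee hypotheses. Bousquet, Hanneke, Moran and Zhivotovskiy [4], adapting an argument of Daniely and Shalev-Shwartz [6], exhibit specially built classes with such a logarithmic factor. Their lower bound for general classes adds only a logarithmic term, which for committees would be $O(\epsilon^{-1}\log N)$.

The difficulty in all three theorems is that a hypothesis may use its members quite differently from the true committee. The following theorem removes this freedom.

**Theorem 4.** Let $r\ge3$ be odd. Any $r$ orderings of $z\ge2$ alternatives can be extended to $(rz)^{O(1)}$ alternatives so that every $r$-member committee with the same decisions has the same orderings of the original alternatives, up to renaming the members.

The closest earlier construction is in [5]. For three members it forces one member to respect a prescribed ordered partition. For larger committees it controls the additional members by Ramsey's theorem, at a cost that the authors describe as astronomical. The polynomial dependence on $r$ in Theorem 4 is what makes Theorem 3 hold for all values of the parameters.

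## 2 Preliminaries

Throughout, $r=2h+1\ge3$, $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. A *profile* on a finite set is a list $\succ_1,\dots,\succ_r$ of linear orderings. We write $u\to v$, and say that $u$ *beats* $v$, if at least $h+1$ members prefer $u$ to $v$. The class of tournaments induced in this way is denoted by *rMaj*.

An *example* is a statement $u\to v$. A set of examples is *consistent* if some profile satisfies all of them.

We often describe a profile by placing the alternatives in $\mathbb R^r$, where member $k$ prefers the larger $k$-th coordinate. Any construction can be padded with dummy alternatives, which all members rank last in a fixed order.

## 3 Revealing the members' orderings

The precise form of Theorem 4 is as follows. It is proved in Appendix A.

**Theorem 3.1** *Let $P$ be a profile on a set $Z$ of $z\ge2$ alternatives. Then $P$ extends to a profile $P^+$ on a set $V$ of at most $(10rz)^{252}$ alternatives with the following property. Every profile on $V$ that induces the same tournament as $P^+$ coincides with $P$ on $Z$, after renaming the members.*

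We use it to constrain the members while leaving them some freedom.

**Definition 3.2** *A system of levels on a set $W$ consists of functions $\ell_1,\dots,\ell_r:W\to\mathbb Z$. A profile respects the levels if $u\succ_k v$ whenever $\ell_k(u)>\ell_k(v)$.*

**Proposition 3.3** *There is an absolute constant $C\ge10$ with the following property. Consider a system of levels on $W$ in which each member has at most $\kappa$ levels. There are a set $F$ of at most $r^C+r\kappa$ new alternatives, called the frame, and a set $\Phi$ of examples, one for each pair in $W\cup F$ that meets $F$, such that:*

1. *Every profile on $W$ that respects the levels extends to a profile satisfying $\Phi$.*
2. *If $W'\subseteq W$ and a profile satisfies the examples of $\Phi$ within $W'\cup F$, then, after renaming the members, it respects the levels on $W'$.*

**Proof.** Assume that the levels lie in $[\kappa]$. As in [5], we put *separators* between consecutive levels. They are denoted by $s_{k,t}$, for $k\in[r]$ and $1\le t<\kappa$. Give every element of $W$ the *coarse position* $(0,\dots,0)$. Give $s_{k,t}$ a coarse position with $0$ in coordinate $k$, with $1$ in $h$ other coordinates, and with $-1$ in the rest.

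For $k\in[r]$ and $e\in\{-1,0,1\}$, define two *gates* $g^\pm_{k,e}$ whose $k$-th coordinates are $e\pm\frac13$. Of the other coordinates of $g^+_{k,e}$, half equal $3$ and half equal $-3$. Those of $g^-_{k,e}$ are larger by $\frac12$. Thus only member $k$ prefers $g^+_{k,e}$ to $g^-_{k,e}$.

Perturb the $6r$ gates to remove ties and apply Theorem 3.1. This gives a profile on a set $V$ with $|V|\le(60r^2)^{252}\le r^C$. Represent it by points, keeping the gates in place, so that no coordinate equals $-1$, $0$ or $1$. Let $F$ consist of $V$ and the separators.

Take a profile on $W$ that respects the levels. Move $W$ and the separators very slightly from their coarse positions, so that $W$ is ordered by this profile and member $k$ puts $s_{k,t}$ between levels $t$ and $t+1$. Break the other ties among separators in a fixed way. The decisions on pairs that meet $F$ do not depend on the profile, and we let $\Phi$ be these decisions. In particular, $w\to s_{k,t}$ if and only if $\ell_k(w)>t$. This proves part 1.

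For part 2, rename the members so that the gates are ordered as in the construction. Let $u$ be a separator or an element of $W'$, with coarse $k$-th coordinate $e$. Then $g^+_{k,e}\to u\to g^-_{k,e}$. The two majorities share a member, who must be member $k$. Hence member $k$ puts $u$ between these gates.

It follows that all members respect the coarse positions. The members other than $k$ therefore split evenly between $w\in W'$ and $s_{k,t}$, so member $k$ agrees with the example on this pair. Consequently he respects his levels. □

## 4 Exact learning of committees' choices

### 4.1 Definitions

We use Angluin's model [2]. In a *question*, the learner names a pair and is told the committee's choice. In a *proposal*, he names a tournament in *rMaj*. If it is correct, learning ends. Otherwise he receives a true example that the proposal violates. We count steps in the worst case over committees and counterexamples.

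### 4.2 A contradiction that needs almost all the pairs

**Proposition 4.1** *Fix $r$. For all large $N$ there are an inconsistent set $\mathcal E$ of examples on $N$ alternatives, at most one for each pair, and a subset $E\subseteq\mathcal E$ of size $\binom N2-O(N^{5/3})$, such that reversing any one example of $E$ makes $\mathcal E$ consistent. If $r\ge11$, then $\mathcal E$ can be chosen to cover all the pairs.*

**Proof.** The idea is to arrange most alternatives in a grid. We force member 1 to invert some two rows, and member 2 to rank some column above another. Together they then overturn a decision, but this can be any one of almost all the decisions.

Let $G=[g]\times[g']$, let $o$ be another alternative, and put $M=G\cup\{o\}$. The set $E$ consists of the examples
$$(i,j)\to(i',j')\qquad(i<i',\ j\ne j').$$

A *selector* for member $k\in\{1,2\}$ is built from a cyclic list of pairs $(S_t,T_t)$ of disjoint subsets of $M$. It has new alternatives $u_t,v_t,w_t$ and the examples
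$$a\to u_t\ \ (a\in S_t),\qquad v_t\to a\ \ (a\in T_t),\qquad u_t\to v_t\to w_t\to u_{t+1}.$$
We use three selectors:

- Selector I is for member 1 and lists (row $i'$, row $i$) for all $i<i'$.
- Selector II is for member 2 and lists ($\{o\}$, column $j$) for all $j$.
- Selector III is for member 2 and lists (column $j$, $\{o\}$) for all $j$.

Members 1 and 2 put $M$ at level 0. In a selector for $k$, member $k$ puts the $u$'s and $v$'s at level 0 and the $w$'s at level $-1$, while member $3-k$ puts the whole selector at level 1. The levels of member 3, from the top, are
$$\text{all }w\text{'s};\quad\text{row }1;\ \dots;\ \text{row }g;\quad o;\quad\text{all }u\text{'s};\quad\text{all }v\text{'s}.$$
Members $4,\dots,r$ come in pairs, one with the levels of member 3 and one with the reverse levels. Every example so far joins different levels of member 3. Hence:

$(*)$ In a profile that respects the levels, members $4,\dots,r$ split evenly on every example of $E$ and of the selectors.

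Let $\mathcal E$ consist of these examples and the set $\Phi$ of Proposition 3.3.

*Inconsistency.* A profile satisfying $\mathcal E$ respects the levels, after renaming. By $(*)$, we need only count the votes of members 1, 2 and 3.

Consider a selector for $k$. Members $k$ and 3 disagree on $v_t\to w_t$ and on $w_t\to u_{t+1}$, so member $3-k$ supports all these examples. He cannot support a whole cycle, so he opposes some $u_t\to v_t$, which member $k$ must then support. Members $3-k$ and 3 disagree on the examples joining $M$ to the selector, so member $k$ supports these too. Thus, for some $t$,
$$S_t\succ_k u_t\succ_k v_t\succ_k T_t .$$
It follows that member 1 ranks a row $i'$ above a row $i<i'$, and member 2 ranks a column $j'$ above $o$ and a column $j$ below $o$. Both prefer $(i',j')$ to $(i,j)$, contradicting $E$.

*Reversing one example.* Fix an ordering $\succ_3$ that respects its levels, and let the paired members use it and its reverse. Take an example $\alpha\to\alpha'$ of $E$, where $\alpha=(i,j)$ and $\alpha'=(i',j')$. Let $\Lambda$ be the union of row $i$ and column $j'$, with $\alpha$ and $\alpha'$ removed. Let $\Pi=G\setminus(\Lambda\cup\{\alpha,\alpha'\})$. Set
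$$\Pi\succ_1\alpha'\succ_1o\succ_1\alpha\succ_1\Lambda,\qquad \Lambda\succ_2\alpha'\succ_2o\succ_2\alpha\succ_2\Pi,$$
where the two members use opposite orders inside $\Lambda$ and inside $\Pi$. The only pair of $G$ on which they agree is $\{\alpha,\alpha'\}$. Hence exactly the chosen example of $E$ is reversed.

Member 1 ranks row $i'$ above row $i$, and member 2 ranks column $j'$ above $o$ and $o$ above column $j$. So each selector has an index $t$ with $S_t\succ_kT_t$. Member $k$ inserts $u_t\succ v_t$ between these two sets. He puts the other $u$'s below $M$, the other $v$'s above $M$, and the $w$'s at the bottom. Member $3-k$ orders the selector along its cycle:
$$v_t\succ w_t\succ u_{t+1}\succ\dots\succ u_t.$$
Every selector example now has two supporters among the first three members. Proposition 3.3 extends the profile to the frame.

*Covering all the pairs when $r\ge11$.* We give members $4,\dots,11$ new fixed orderings. Member 4 uses $\succ_3$. Member 5 uses $\succ_3$ with the interval $G$ reversed.

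The selector examples split into complete bipartite graphs $(U,U')$ with $U\succ_3U'$, of four kinds:

1. A row, with the $u$'s and $v$'s of selector I attached to it.
2. A column or $\{o\}$, with the $u$'s and $v$'s of selectors II and III attached to it.
3. $(\{u_t\},\{v_t\})$.
4. $(\{w_t\},\{v_t,u_{t+1}\})$.

These form three families of vertex-disjoint graphs: kind 1 with kind 3 of selectors II and III; kind 2 with kind 3 of selector I; and kind 4. To a family $(U_1,U'_1),\dots,(U_d,U'_d)$ assign two members with the orderings
$$U'_1\succ U_1\succ\dots\succ U'_d\succ U_d\succ\text{rest},\qquad \text{rest}\succ U'_d\succ U_d\succ\dots\succ U'_1\succ U_1,$$
which are opposite inside each listed set. For the third family, list $G$ row by row. The two members agree exactly on the edges of their family, where both oppose member 3.

Members $4,\dots,11$ therefore split evenly inside $G$ and on the selector examples. On all other pairs they give a margin of 2 to the choice of member 3.

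Each of the eight orderings keeps the rows contiguous or keeps the columns contiguous. Make these rows or columns its levels, and give every other alternative a level of its own. These levels separate the two alternatives of each example, so $(*)$ and both arguments above remain valid.

In all the profiles constructed, the pairs not yet covered by $\mathcal E$ follow $\succ_3$. For pairs inside $G$ this holds because members 1 and 2 disagree. For the others, members $3,\dots,r$ supply a margin of 3. Add these decisions to $\mathcal E$.

*Size.* Take $g=\lfloor N^{1/3}\rfloor$. For $g'\le N/g$, there are $O(g^2+g')=O(N^{2/3})$ alternatives outside $G$, including the frame. We can therefore choose $g'$ with $gg'=N-O(N^{2/3})$ and pad to $N$ alternatives, adding the decisions on the dummies to $\mathcal E$. Then $|E|=\binom g2g'(g'-1)=\binom N2-O(N^{5/3})$. □

**Proof of Theorem 1.** We use the standard adversary argument [2]. Answer every proposal with an example of $\mathcal E$ that it violates. If $r\ge11$, also answer every question according to $\mathcal E$. After fewer than $|E|$ steps, some example of $E$ has not been used. Reversing it gives a committee for which all the answers were true and all the proposals were wrong. □

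### 4.3 Fences and local characterizations

The next construction proves Theorem 2 and is used again in Section 5. Let $q\ge3$ be odd. Let $A$ be a set of alternatives, called *walkers*, which every member puts at level 0.

For $p\in[h]$, the $p$-th *fence* consists of alternatives $f^p_1,\dots,f^p_q$ with the following levels. Member $2p-1$ puts $f^p_1$ at level $-1$, and member $2p$ puts $f^p_q$ at level $-1$. Otherwise these two members put the fence at level 0. Of the remaining $2h-1$ members, $h$ put the odd-indexed elements at level 1 and the even-indexed elements at level $-1$. The other $h-1$ do the opposite.

The *links* of the fence are the examples $f^p_k\to f^p_{k\pm1}$ for even $k$. The *default examples* of a walker $a$ are $f^p_k\to a$ for odd $k$, and $a\to f^p_k$ for even $k$.

**Proposition 4.2**

1. *A profile that respects the levels and satisfies the links of a fence violates, for each walker, a default example on that fence.*
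2. *For any indices $k(a,p)\in[q]$, some profile respects the levels, satisfies all links, and violates exactly the default examples on the pairs $\{a,f^p_{k(a,p)}\}$. Its restriction to the fences does not depend on the indices.*

**Proof.** Fix $p$ and drop the superscript. Say that $u$ *dominates* $v$ if members $2p-1$ and $2p$ both prefer $u$. Counting the other votes shows that a link holds exactly when its even element dominates its odd element. Likewise, a default example fails exactly when $a$ dominates $f_k$ (for odd $k$) or $f_k$ dominates $a$ (for even $k$).

Suppose that the links and all default examples of $a$ hold. By the levels, $a\succ_{2p-1}f_1$. If $k<q$ is odd and $a\succ_{2p-1}f_k$, then $f_{k+1}\succ_{2p}f_k\succ_{2p}a$, and therefore $a\succ_{2p-1}f_{k+1}\succ_{2p-1}f_{k+2}$. By induction $a\succ_{2p-1}f_q$. The levels give $a\succ_{2p}f_q$, so $a$ dominates $f_q$, a contradiction.

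For part 2, let members $2p-1$ and $2p$ order this fence and the walkers by the coordinates
$$f_k=(k,-k)+(-1)^k\big(\tfrac34,\tfrac34\big),\qquad a=\big(k(a,p),-k(a,p)\big).$$
This respects the levels, since $f_1$ is lowest in the first coordinate and $f_q$ is lowest in the second. Each even element dominates its neighbors. The only fence element related to $a$ by domination is $f_{k(a,p)}$, and the direction violates the default. Complete the orderings within levels in a fixed way. □

**Proof of Theorem 2.** Take one walker $a$, the first fence, and a frame $F$ of at most $r^C+3r$ alternatives. Choose an odd $q\ge N-|F|-2$ so that the total is $N$, with at most one dummy. Let $T$ be the tournament given by Propositions 4.2(2) and 3.3(1), with the violated default example restored.

By Propositions 3.3(2) and 4.2(1), $T\notin rMaj$. For every $k$, reversing the pair $\{a,f_k\}$ gives a tournament in *rMaj*. A set of at most $N-2r^C<q$ alternatives omits some $f_k$, so the restriction of $T$ to it is in *rMaj*. □

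### 4.4 Economic interpretations

If observed pairwise choices are inconsistent with a single rational decision-maker, a cycle of at most $N$ observations shows it. Committees admit no comparable revealed-preference test. Every inconsistent subset of the data in Proposition 4.1 contains all of $E$. Refuting the hypothesis of a three-member committee may therefore require citing the choices from almost all pairs.

## 5 Approximate learning of committees' choices

### 5.1 Definitions

The learner sees $m$ pairs, drawn independently from an unknown distribution, with the choices of an unknown $c\in rMaj$. The *error* of his hypothesis is the probability that it disagrees with $c$ on a new pair. He must achieve error at most $\epsilon$ with probability at least $1-\delta$, for every $c$ and every distribution. He may randomize.

The VC-dimension $VCD$ of a class is the largest number of pairs on which it realizes all configurations of choices. Let $\Gamma(m)$ be the largest number of configurations it realizes on $m$ pairs. We use two known results.

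**Theorem 5.1** *(Hanneke [8]) For a class of at least three functions, $\epsilon\le1/8$ and $\delta\le1/100$, the number of examples needed with unrestricted hypotheses is $\Theta((VCD+\log(1/\delta))/\epsilon)$.*

**Theorem 5.2** *(Blumer et al. [3]) For $m\ge8/\epsilon$, the probability that some function in the class fits $m$ random examples and has error above $\epsilon$ is at most $2\Gamma(2m)2^{-\epsilon m/2}$.*

### 5.2 The VC-dimension and the upper bound

**Proposition 5.3** *For rMaj, $\Gamma(m)\le(1+2m/N)^{rN}$ and $VCD=\Theta(N\min\{N,r\log r\})$.*

**Proof.** View $m$ pairs as a graph with degrees $d_v$. A linear ordering orients it acyclically. We recall the known bound $\prod_v(d_v+1)$ on the number of acyclic orientations (see [9]). It holds because two orientations with equal out-degrees differ on a union of directed cycles. The product is at most $(1+2m/N)^N$, which gives the bound on $\Gamma$.

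If $d=VCD$, then $d/N\le r\log(1+2d/N)$, so $d=O(Nr\log r)$. Also $d\le\binom N2$.

Erdős and Moser [7] proved that every tournament on $k$ alternatives is the strict majority relation of $O(k/\log k)$ orderings. If their number is even we may delete one, and we may always add two opposite orderings. Hence there is $2\le k\le N$, with $k=\Omega(\min\{N,r\log r\})$, such that every tournament on $k$ alternatives is in *rMaj*.

Take $\lfloor N/k\rfloor$ disjoint groups of size $k$, and let all members rank the groups in the same order. The pairs inside the groups can be decided arbitrarily, and there are at least $Nk/8$ of them. □

Together with Theorem 5.1, this proves the statement of Theorem 3 about unrestricted hypotheses.

For the upper bound with committee hypotheses, output any committee that fits the sample and apply Theorem 5.2. The bounds $\Gamma\le2^{N^2}$ and $\Gamma\le N^{rN}$ give the first two terms of the minimum. The third follows because $rN\log(1+4m/N)\le\epsilon m/4$ once $m$ exceeds a suitable constant multiple of $(rN/\epsilon)\log(r/\epsilon)$.

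### 5.3 The lower bound

**Proposition 5.4** *Let $t=\min\{N,1/\epsilon\}$, and suppose that $t\ge r^{8(C+1)}$ and $\delta\le1/2$. A learner who outputs a tournament in rMaj needs $\Omega(rN\log t/\epsilon)$ examples.*

**Proof.** As in [4, 6], we hide exceptions at pairs that are never drawn. The default choices then predict perfectly. A committee, however, must make an exception for every walker on every fence, so the learner has to find the hidden ones.

Let $q$ be the largest odd integer at most $t^{1/8}$. Take $h$ fences of length $q$, a set $A$ of walkers, and a frame $F$. The frame constructed in Proposition 3.3 has a size independent of $|A|$. Let $H$ consist of $F$ and the fences. Then $|H|\le r^C+3r+hq\le t^{1/4}$, and we take $|A|=N-|H|\ge N/2$.

Choose the indices $k(a,p)\in[q]$ independently and uniformly. Let the target be the committee of Proposition 4.2(2), extended to the frame. Put $w=8\epsilon/(h|A|)$, and define the distribution as follows:

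- Every pair $\{a,f^p_k\}$ with $k\ne k(a,p)$ has probability $w$. The total is $8\epsilon(q-1)\le1/2$.
- Probability $1/4$ is spread uniformly over the pairs between $A$ and $F$.
- The remaining probability, at least $1/4$, is spread uniformly over the pairs inside $H$.

Define the learner's *guess* for $(a,p)$ to be the least $k$ such that his hypothesis violates the default example on $\{a,f^p_k\}$. If there is no such $k$, let the guess be 1.

Suppose that the hypothesis has error at most $\epsilon$. Each pair inside $H$ has probability at least $1/(2\sqrt t)>\epsilon$, so the hypothesis is correct inside $H$. At most $4\epsilon|A||F|\le|A|/4$ walkers have an incorrect decision against $F$.

For any other walker $a$, apply Proposition 3.3(2) to $a$ and the fences. By Proposition 4.2(1), the hypothesis violates a default example of $a$ on every fence. Each wrong guess for such a walker contributes $w$ to the error, so there are at most $\epsilon/w=h|A|/8$ of them. Hence at least $5/8$ of all $h|A|$ guesses are correct.

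Now suppose that $m\le(\ln q)/(4w)$. Let $U(a,p)$ be the set of indices $k$ for which $\{a,f^p_k\}$ was not drawn. A possible labelled sample has the same probability under all choices of indices that avoid its pairs, and probability zero under the other choices. Given the sample, $k(a,p)$ is therefore uniform on $U(a,p)$. So a guess is correct with probability at most $\mathbb E[1/|U(a,p)|]$.

Given the indices, $|U(a,p)|-1$ is a sum of $q-1$ indicators. Each has mean
$$(1-w)^m\ge e^{-2wm}\ge q^{-1/2}.$$
They are pairwise negatively correlated, since $(1-2w)^m\le(1-w)^{2m}$. The sum thus has mean $\mu\ge(q-1)/\sqrt q\ge24$ and variance at most $\mu$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $4/\mu$. Therefore
$$\mathbb E\big[1/|U(a,p)|\big]\le\frac4\mu+\frac2\mu\le\frac14 .$$

By Markov's inequality, the probability that at least $5/8$ of the guesses are correct is at most $2/5$. For some choice of indices, the learner fails with probability at least $3/5$. He therefore needs
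$$m>\frac{\ln q}{4w}=\frac{h|A|\ln q}{32\epsilon}=\Omega\Big(\frac{rN\log t}{\epsilon}\Big).\qquad\square$$

**Proof of Theorem 3.** Only the lower bound for committee hypotheses remains. The lower bound for unrestricted hypotheses applies to them and supplies the term $\log(1/\delta)/\epsilon$. Note that
$$\min\{\log N,\log(r/\epsilon)\}\le\log(rt).$$
If $t<r^{8(C+1)}$, then $\log(rt)=O(\log r)$, and the unrestricted bound supplies the other term as well. Otherwise $\log(rt)\le2\log t$, and Proposition 5.4 supplies it. □

## 6 Concluding remarks

For a committee of fixed size, requiring the hypothesis to be a committee multiplies the number of random examples by a factor of order $\log\min\{N,1/\epsilon\}$. It raises the number of counterexamples from $O(N\log N)$ to almost $\binom N2$. Neither result restricts the learner's computation. We have not optimized the exponent in Theorem 3.1, and the resulting constants are far from practical.

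Two questions remain open. We do not know whether questions and proposals together require almost $\binom N2$ steps for $r\in\{3,5,7,9\}$. Also, our constructions use the fact that the hypothesis has no more members than the true committee. How many additional members would make explanation as cheap as prediction?

## Appendix

### A Proof of Theorem 3.1

Put $L=10rz$, so that $r\le L/20$, and set
$$n=L^{61},\qquad\theta=L^{-10},\qquad R=L^{18},\qquad D=L^{29}.$$
We place three kinds of alternatives in $\mathbb R^r$.

The *probes* are the points of two cubes, $X=[n]^r$ and $X'=X+v$, where $v=(-2n,2n,\dots,2n)$.

The set $B$ of *markers* has an element $b(i,s;k,t)$ for all distinct $i,k\in[r]$ and all $s,t\in[n]$. Its $i$-th coordinate is $s+\frac12$, and its $k$-th coordinate is $v_k+t+\frac12$. Call a coordinate *low* if it is $-4n$ and *high* if it is $4n$. The remaining coordinates are as follows:

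- If $k=1$, then $h-1$ are low and $h$ are high.
- If $i=1$, then $h$ are low and $h-1$ are high.
- Otherwise coordinate 1 is 0, and of the rest $h-1$ are low and $h-1$ are high.

In each case the members other than $i$ split evenly between the marker and any probe of $X$. The members other than $k$ split evenly between the marker and any probe of $X'$. Thus, for $x\in X$,
$$x\to b(i,s;k,t)\iff x_i>s,\qquad x+v\to b(i,s;k,t)\iff x_k>t.\tag{1}$$

Finally, let $\gamma=n/(2rz)$. The element of $Z$ that is $p$-th from the bottom in the $i$-th ordering of $P$ gets the $i$-th coordinate $n/2+(p-1)\gamma+\frac12$.

Now let $Q$ be an arbitrary profile on $B\cup Z$, represented by points without ties. Call a probe *realizable* if some point $y$ can be added to $Q$, without ties, so that it beats exactly those elements of $B\cup Z$ that the probe beats in our construction.

**Proposition A.1** *If a fraction at least $1-L^{-2}$ of each cube is realizable, then $Q$ coincides with $P$ on $Z$, after renaming the members.*

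This implies the theorem. Draw $L^{251}$ probes independently and uniformly from each cube. If $Q$ differs from every renaming of $P$ on $Z$, the probability that all the drawn probes are realizable is at most $\exp(-L^{249})$. Since $|B\cup Z|\le L^{124}$, there are at most $\exp(rL^{248})$ profiles $Q$. Hence some draw rules out all such profiles. Let $V$ consist of $B$, $Z$ and this draw, and let $P^+$ be given by our points, with ties broken arbitrarily. Then $|V|\le L^{252}$, as required.

**Proof of Proposition A.1.** The idea is that a probe carries $r$ independent numbers, and each member of $Q$ can keep precise track of only one. A direct count loses a factor $r!$, because the members might divide the coordinates differently for different probes. The second cube prevents this.

**Step 1: Blocks and experts.** The *slice* $S(i,s)$ consists of the markers $b(i,s;\cdot,\cdot)$, and the slice $S'(k,t)$ of the markers $b(\cdot,\cdot;k,t)$. The slices of each kind partition $B$ into $rn$ sets of size $\sigma=(r-1)n$.

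Cut the axis of each member of $Q$ into $n/R$ intervals, called *blocks*, each containing $rR\sigma$ markers. A block is *heavy* for a slice if it contains at least $\theta\sigma$ of its markers. It *owns* the slice if it contains at least $(1-r\theta)\sigma$ of them. A block is heavy for at most $rR/\theta\le D$ slices of each kind. Each member has at most one block that owns a given slice.

A member is an *expert on $i$ for $X$* if his blocks own $S(i,s)$ for at least $nL^{-4}$ values of $s$. Define experts for $X'$ in the same way, using the slices $S'$. We claim:
$$\text{No member is an expert on }i\text{ for }X\text{ and on }k\ne i\text{ for }X'.\tag{2}$$

Otherwise there are at least $n^2L^{-8}$ pairs $(s,t)$ such that his blocks own both $S(i,s)$ and $S'(k,t)$. For at most $2nr\theta\sigma\le2r^2\theta n^2$ of these pairs, the marker $b(i,s;k,t)$ lies outside one of the two owning blocks. For the other pairs the two blocks coincide, which can happen for at most $nD$ pairs. But $2r^2\theta+D/n<L^{-8}$. This proves (2).

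**Step 2: Regular probes.** The slices *of* a probe $x\in X$ are $S(i,x_i)$, for $i\in[r]$. Call $x$ *regular* if:

- (a) it is realizable;
- (b) no block is heavy for two of its slices;
- (c) for every $i$, each member with a block that owns $S(i,x_i)$ is an expert on $i$ for $X$.

The fractions of probes that fail these conditions are at most $L^{-2}$, $rnD^2/n^2$ and $r^2L^{-4}$, respectively. Each of these is at most $L^{-2}$.

For each regular $x$, fix a realizing point $y$, and let $\beta_j(x)$ be the block of member $j$ that contains $y_j$. Call coordinate $i$ *owned* if one of these $r$ blocks owns $S(i,x_i)$. Call it *shared* if it is not owned but the $r$ blocks together contain $S(i,x_i)$. Otherwise call it *free*. Let $d(x)$ be the number of coordinates that are not owned.

An owned coordinate has at least one heavy block among the $\beta_j(x)$. A shared coordinate has at least two, because the blocks that are not heavy together contain fewer than $r\theta\sigma$ markers of its slice. By (b), no block is counted twice. Hence at most $d(x)/2$ coordinates are shared.

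Match each owned coordinate to a member $j$ whose block $\beta_j(x)$ owns its slice. By (b), the matched members are distinct.

**Step 3: Counting.** Let $f$ be the number of members who are experts on no coordinate for $X$, and define $f'$ likewise for $X'$. A regular probe with $d(x)=d$ can be recovered from the following data.

1. The set of $d$ unmatched members. There are at most $r^d$ possibilities.
2. The coordinates of the matched members. By (c) and (2), a matched member who is an expert on $k$ for $X'$ must be matched to $k$. So there are at most $r^{f'}$ possibilities.
3. The values of the owned coordinates. There are at most $n^{r-d}$ possibilities. These values determine the blocks of the matched members.
4. The blocks of the unmatched members. There are at most $(n/R)^d$ possibilities.
5. The set of shared coordinates and their values. One of the $r$ known blocks is heavy for each of their slices, so there are at most $2^d(rD)^{d/2}$ possibilities.

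It remains to recover the free coordinates. The $r$ blocks determine every vote between $y$ and a marker that lies in none of them. If $i$ is free, then by (1), $x_i$ is the least $s$ such that a marker of $S(i,s)$ outside the blocks beats $y$.

Multiplying, the fraction of probes that are regular with $d(x)=d$ is at most
$$r^{f'}\rho^d,\qquad\text{where }\rho=\frac{2r\sqrt{rD}}R\le\frac1{40L^2}.\tag{3}$$

**Step 4: Every member is an expert.** At least half of the probes are regular. By (c), each regular probe has $d(x)\ge f$. Summing (3) over $d\ge f$ gives $r^{f'}\rho^f\ge\frac14$.

Steps 2 and 3 apply equally to $X'$, so $r^f\rho^{f'}\ge\frac14$. Hence $(r\rho)^{f+f'}\ge\frac1{16}$. Since $r\rho<\frac1{16}$, we get $f=f'=0$. By (2), each member is an expert for $X$ on exactly one coordinate.

By (3), the regular probes with $d(x)\ge1$ form a fraction at most $2\rho\le L^{-2}$. In particular some regular probe has $d(x)=0$, so different members are experts on different coordinates. Rename them so that member $k$ is the expert on $k$.

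For a regular probe with $d(x)=0$, the block $\beta_k(x)$ is now the block of member $k$ that owns $S(k,x_k)$. It depends only on $x_k$. Call such a probe *good* if none of its blocks contains an element of $Z$. This excludes a further fraction of at most $rzD/n\le L^{-2}$. Altogether, the probes that are not good form a fraction at most $5L^{-2}$ of $X$.

**Step 5: Recovering the orderings.** Fix $i$, and consider the lines of $X$ on which only $x_i$ varies. Call a line *balanced* if, in our construction, $h$ of its fixed coordinates lie below those of all elements of $Z$, and the other $h$ lie above them. The fraction of balanced lines is at least
$$\binom{2h}h\Big(\frac12\Big)^h\Big(\frac12-\frac1{2r}\Big)^h\ge\frac1r\Big(1-\frac hr\Big)\ge\frac1{2r}.$$

List $Z$ as $u_1,\dots,u_z$, from worst to best in the $i$-th ordering of $P$. Their $i$-th coordinates cut each line into $z+1$ segments of at least $\gamma$ probes. If every balanced line had a segment without a good probe, the fraction of probes that are not good would be at least
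$$\frac1{2r}\cdot\frac\gamma n=\frac1{4r^2z}>5L^{-2}.$$
So some balanced line has a good probe in every segment. Let $y^0,\dots,y^z$ be the realizing points of these probes, in the order of the segments.

For $k\ne i$, member $k$ puts all these points in one block, which contains no element of $Z$. His vote between $u_p$ and each of them is therefore the same. Since the line is balanced, $u_p$ beats $y^{p-1}$ and loses to $y^p$. Only member $i$ can account for this change, so in $Q$ he ranks $u_p$ above $y^{p-1}$ and below $y^p$. Thus $u_{p+1}\succ_iy^p\succ_iu_p$ for all $1\le p<z$, and his ordering of $Z$ is the $i$-th ordering of $P$. □

## References

[1] N. Alon, S. Moran, and S. Moran, *Sorting from counterexamples*, arXiv:2608.21579, 2026.

[2] D. Angluin, *Queries and concept learning*, Machine Learning **2** (1988), 319–342.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, Journal of the ACM **36** (1989), 929–965.

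[4] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, Proceedings of COLT, 2020.

[5] F. Brandt and F. Frank, *Recognizing k-inducible digraphs is NP-complete*, arXiv:2611.27965, 2026.

[6] A. Daniely and S. Shalev-Shwartz, *Optimal learners for multiclass problems*, Proceedings of COLT, 2014.

[7] P. Erdős and L. Moser, *On the representation of directed graphs as unions of orderings*, Magyar Tud. Akad. Mat. Kutató Int. Közl. **9** (1964), 125–132.

[8] S. Hanneke, *The optimal sample complexity of PAC learning*, Journal of Machine Learning Research **17**(38) (2016), 1–15.

[9] N. Kahale and L. J. Schulman, *Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph*, Combinatorica **16** (1996), 383–397.

[10] Y. Salant, *Learning the decisions of small committees*, Discussion Paper 332, Center for the Study of Rationality, The Hebrew University of Jerusalem, 2003. See also *On the learnability of majority rule*, Journal of Economic Theory **135** (2007), 196–213.
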